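# The exact order of convergence of the *p*-Lagrangian relaxation for separable nonconvex MIQCQP problems with algebraic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *p*-Lagrangian relaxation of Andrade, Belyak, Eberhard, Hamacher and Oliveira bounds a two-stage nonconvex mixed-integer quadratically constrained quadratic programming problem by dualising the non-anticipativity conditions and discretising continuous variables with $|p|$ binary digits. Those authors proved that its optimal value converges to the Lagrangian bound under an interiority assumption, and left the rate open. We determine the rate for every feasible instance with rational, or more generally real algebraic, data, with no regularity assumption. Either the Lagrangian bound is reached at a finite precision, or the error is $2^{(\theta+o(1))p}$ as $p\to-\infty$, for a rational number $\theta>0$. The alternative is decidable, $\theta$ is computable, and every positive rational number occurs. If each variable has its own precision and the ratios between the precisions stay bounded, the exponent is a computable piecewise linear function of them. The proof combines semialgebraic geometry with Ridout's theorem, and the dichotomy can fail for transcendental data. When all first-stage variables are integer, we also obtain uniform convergence on the whole multiplier space and an error bound for the multipliers.

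**Keywords** Lagrangian decomposition · Multiparametric disaggregation · Nonconvex MIQCQP · Order of convergence · Semialgebraic geometry · Diophantine approximation

## 1 Introduction

This paper concerns nonconvex mixed-integer quadratically constrained quadratic programming (MIQCQP) models that split into subproblems once their linking constraints are dualised. We work with the deterministic equivalent model (DEM) of a two-stage stochastic program,

$$
\begin{aligned}
\text{DEM}:\ \max.\quad & c^\top x+\sum_{s\in S}P^s\left((y^s)^\top Q^{s,0}y^s+(q^{s,0})^\top y^s\right)\\
\text{s.t.:}\quad & (y^s)^\top Q^{s,r}y^s+(q^{s,r})^\top y^s+(b^{s,r})^\top x+K^{s,r}\le 0,\quad \forall s\in S,\ \forall r\in R,\\
& x\in X,\quad y^s\in Y^s,\quad \forall s\in S.
\end{aligned}
$$

Here $S$ is a finite set of scenarios with probabilities $P^s$, the set $R$ is finite, the matrices $Q^{s,r}$ are symmetric, and each $Y^s$ is a compact box with nonempty interior. The set $X$ consists of the points of a compact box in which prescribed coordinates are integer. We assume throughout that DEM is feasible. We say that *the data are algebraic* if all coefficients, probabilities and bounds are real algebraic numbers. Rational data are a special case.

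Andrade et al. [2] consider the case in which all first-stage variables are integer, so that $X$ is finite. They give each scenario a copy of $x$ and dualise the non-anticipativity conditions (NAC), which yields a Lagrangian dual function $\phi$. They then relax the products with the reformulated normalised multiparametric disaggregation technique (RNMDT) [3], a variant of the technique of Castro [10]. For each precision $p<0$, this gives a function $\hat\phi_p\ge\phi$ that can be evaluated by mixed-integer linear programming.

Their main result [2, Theorem 13] states that $\hat\phi_p$ converges to $\phi$ uniformly on bounded sets and epi-converges. If the origin is interior to the convex hull of each lifted scenario feasible set, it also states that $\inf\hat\phi_p\to\inf\phi$, and that approximate minimisers of $\hat\phi_p$ stay bounded and accumulate only at minimisers of $\phi$. The rate of convergence is listed there as an open direction.

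Later work has taken other directions. Belyak and Oliveira [7] embed the relaxation in a branch-and-bound method, and Zhang and Jiang [18] remove the duality gap of dual decomposition by means of nonlinear multipliers. Beach et al. [6] show that the largest error in a single normalised product is $2^{p-2}$, and reduce it to $2^{2p-2}$ with a doubly discretised technique (D-NMDT).

Combining such estimates with a Łojasiewicz inequality, for which effective versions are given in [4, 13], bounds the error in the optimal value by some power of $2^p$. To our knowledge, this is the most that earlier work gives for a general instance. It provides no lower bound and need not give the true rate. As we show, the true behaviour depends on where the optimal solutions lie relative to the dyadic grid.

Our main result, Theorem 12, settles the question for algebraic data. Either $\inf\hat\phi_p=\inf\phi$ for all sufficiently negative $p$, or there are a rational $\theta>0$ and a constant $C$ such that, for every $\delta>0$,

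$$
2^{(\theta+\delta)p}\le\inf\hat\phi_p-\inf\phi\le C\,2^{\theta p}\qquad\text{for all sufficiently negative }p. \tag{1}
$$

An algorithm decides which case holds and computes $\theta$. No interiority assumption or constraint qualification is needed, and continuous first-stage variables are allowed. The same dichotomy holds for the dual function on boxes with integer radius, for the relaxed primal problem, and for D-NMDT. It extends to variable-wise precisions with bounded ratios, such as those generated by [2, Algorithm 1].

Section 2 collects the known results that we use, and Sect. 3 describes the RNMDT through distances to the grid. Section 4 proves the main theorem. Section 5 shows which orders occur and that algebraicity cannot be dropped, and Sect. 6 concludes.

## 2 Background

Let $\mathbf x=(x^s)_{s\in S}$ collect the copies of $x$. Fix a reference scenario $s'$ and put $A\mathbf x=(x^{s'}-x^s)_{s\ne s'}\in\mathbb R^M$, so that the NAC read $A\mathbf x=0$. In DEM, replace $x$ by $x^s\in X$ in the constraints of scenario $s$, and replace $c^\top x$ by $\sum_sP^sc^\top x^s$. Let $f$ be the resulting objective. Then $\phi(\lambda)$ is the maximum of $f+\lambda^\top A\mathbf x$ over the scenario constraints.

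The function $\phi$ is finite and convex, and it is bounded below by the optimal value of DEM. Its infimum has the following standard description, used in [9], which follows from the minimax theorem [17, Corollary 37.3.2].

**Proposition 1** *Let $T\subset\mathbb R\times\mathbb R^M$ be compact and contain a point of the form $(\zeta,0)$. Then*
$$\inf_\lambda\max_{(\zeta,b)\in T}(\zeta+\lambda^\top b)=\max\{\zeta:(\zeta,0)\in\operatorname{conv}T\}.$$

Let $\mathbb A$ be the field of real algebraic numbers. A set is *semialgebraic over $\mathbb A$* if it is defined by a finite Boolean combination of polynomial inequalities with coefficients in $\mathbb A$. A function is semialgebraic if its graph is. We use the following facts from [5, 8].

- **(S1)** Sets defined by first-order formulas from sets that are semialgebraic over $\mathbb A$ are again semialgebraic over $\mathbb A$, and the quantifiers can be eliminated by an algorithm. Isolated points of such sets have algebraic coordinates.
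- **(S2)** Every point in the closure of a semialgebraic set is the endpoint of a continuous semialgebraic arc that otherwise lies in the set.
- **(S3)** A bounded semialgebraic function of $t>0$ either vanishes for all small $t$, or is given for small $t$ by a convergent Puiseux series $ct^\gamma+\cdots$ with $c\ne0$ and $\gamma\ge0$ rational. The series can be differentiated termwise. We write $\operatorname{ord}$ for $\gamma$, with $\operatorname{ord}=\infty$ in the first case.
- **(S4)** Given finitely many subsets of $[0,1]^N$ that are semialgebraic over $\mathbb A$, one can compute a finite partition of $[0,1]^N$ into connected analytic manifolds, semialgebraic over $\mathbb A$, such that each given set is a union of pieces [5, Sects. 5.5 and 11.5].

A number is *dyadic* if it lies in $2^{-n}\mathbb Z$ for some $n$. We call a real number $a$ *remote* if, for every $\delta>0$,

$$
\operatorname{dist}(a,2^{-n}\mathbb Z)\ge2^{-(1+\delta)n}\qquad\text{for all large }n. \tag{2}
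$$

**Theorem 2** (Ridout [15]) *Every real algebraic number that is not dyadic is remote.*

For irrational numbers this is Ridout's theorem with denominators restricted to powers of 2. For a non-dyadic rational number with denominator $q$, the distance in (2) is at least $2^{-n}/q$.

### 2.1 Motivating example

For $a\in[2/3,3/4]$, consider the problem

$$
\max.\ \{y:\ y^2\le a^2,\ y\in[0,1]\}. \tag{3}
$$

For each $a$ this problem is convex and has a Slater point, and its optimal value is a locally Lipschitz function of the right-hand side. Hölder exponents therefore do not distinguish between different values of $a$. Nevertheless, we show in Sect. 4.2 that the error $\Delta$ of the RNMDT bound at precision $p$ satisfies

$$
\tfrac1{12}\operatorname{dist}(a,2^p\mathbb Z)\le\Delta\le3\operatorname{dist}(a,2^p\mathbb Z). \tag{4}
$$

The bound is exact for $a=3/4$ as soon as $p\le-2$, and its error is comparable to $2^p$ for $a=2/3$. For $a=1/\sqrt2$ the data are still rational, but the error is governed by the binary digits of $\sqrt2$.

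## 3 Reformulated normalised multiparametric disaggregation

List the second-stage variables of all scenarios as $y_1,\dots,y_N$, with bounds $Y_j^L<Y_j^U$. Put $D_j=Y_j^U-Y_j^L$ and $u_j=(y_j-Y_j^L)/D_j\in[0,1]$. Let $QT$ be the set of pairs $(i,j)$, with $i\le j$, whose product is modelled.

Let $\mathbb N=\{1,2,\dots\}$. Each variable is given a *depth* $k_j=-p_j\in\mathbb N$, and we put $h_j=2^{-k_j}$. A common precision $p$ corresponds to $k=|p|\mathbf 1$. The depths of variables that are not discretised have no effect.

For $(i,j)\in QT$, the RNMDT [2, (18)–(26)] discretises $y_j$ and replaces $y_iy_j$ by $w_{ij}$, where

$$
u_j=\sum_{l=1}^{k_j}2^{-l}z_{j,l}+\sigma_j,\qquad w_{ij}=Y_j^Ly_i+D_j\Big(\sum_{l=1}^{k_j}2^{-l}z_{j,l}y_i+\sigma_{ij}\Big),
$$

with $z_{j,l}\in\{0,1\}$ and $0\le\sigma_j\le h_j$. The products $z_{j,l}y_i$ are linearised exactly. The variable $\sigma_{ij}$ stands for $y_i\sigma_j$ and obeys the McCormick inequalities

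$$
\max\{Y_i^L\sigma_j,\ Y_i^U\sigma_j+h_j(y_i-Y_i^U)\}\le\sigma_{ij}\le\min\{Y_i^U\sigma_j,\ Y_i^L\sigma_j+h_j(y_i-Y_i^L)\}. \tag{5}
$$

Define the normalised errors $e_{ij}=(w_{ij}-y_iy_j)/(D_iD_j)$. Let $d_k(u)\in[0,1]^{2N}$ be the vector of *gaps*

$$
d_j^-=u_j-h_j\lfloor u_j/h_j\rfloor,\qquad d_j^+=h_j\lceil u_j/h_j\rceil-u_j .
$$

Both gaps vanish at a grid point, and $d_k(u)$ is nonincreasing in $k$. For an arbitrary $d\in[0,1]^{2N}$, let $E(u,d)$ be the set of all $e$ such that

$$
-\min\{u_id_j^-,\ (1-u_i)d_j^+\}\le e_{ij}\le\min\{(1-u_i)d_j^-,\ u_id_j^+\},\qquad\forall(i,j)\in QT. \tag{6}
$$

**Proposition 3** *The pair $(y,w)$ is allowed by the RNMDT if and only if $e\in E(u,d_k(u))$.*

*Proof* We have $D_ie_{ij}=\sigma_{ij}-y_i\sigma_j$. Subtracting $y_i\sigma_j$ from (5) and dividing by $D_i$ gives (6) with $(\sigma_j,h_j-\sigma_j)$ in place of $(d_j^-,d_j^+)$. These pairs coincide if $u_j\notin h_j\mathbb Z$. Otherwise $\sigma_j\in\{0,h_j\}$, and both systems force $e_{ij}=0$. □

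In particular, for $d=d_k(u)$, the inequalities (6) for the pair $(i,j)$ imply

$$
|e_{ij}|\le\min\{h_ju_i,\ \operatorname{dist}(u_j,h_j\mathbb Z)\}, \tag{7}
$$

and they are implied by

$$
|e_{ij}|\le\min\{u_i,1-u_i\}\operatorname{dist}(u_j,h_j\mathbb Z). \tag{8}
$$

The D-NMDT of [6] discretises both factors and applies the McCormick inequalities on the resulting cell. The same computation describes it by (6), with $u_i$ and $1-u_i$ replaced by $d_i^-$ and $d_i^+$.

Section 4.1 uses only the following properties, which the two techniques share. The family $E(u,d)$ has a closed graph that is semialgebraic over $\mathbb A$. Each $E(u,d)$ contains $0$, grows with $d$, and lies in $\{e:\|e\|_\infty\le\|d\|_\infty\}$. For fixed $k$, the allowed pairs $(u,e)$ form a compact set.

## 4 The *p*-Lagrangian relaxation

Replace each product $y_iy_j$ by $w_{ij}=y_iy_j+D_iD_je_{ij}$. The objective becomes a polynomial $f(u,e,\mathbf x)$. Let $G$ be the compact set of all $(u,e,\mathbf x)$ with $u\in[0,1]^N$, $\|e\|_\infty\le1$ and $\mathbf x\in X^S$ that satisfy the scenario constraints. Then

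$$
\begin{aligned}
\phi(\lambda)&=\max\{f+\lambda^\top A\mathbf x:\ (u,e,\mathbf x)\in G,\ e=0\},\\
\hat\phi_{-k}(\lambda)&=\max\{f+\lambda^\top A\mathbf x:\ (u,e,\mathbf x)\in G,\ e\in E(u,d_k(u))\}.
\end{aligned}
$$

We study the errors

$$
\Delta^{\rm dual}(k)=\inf\hat\phi_{-k}-\inf\phi,\qquad
\Delta^{B}(k)=\sup_{\|\lambda\|_\infty\le B}\big(\hat\phi_{-k}(\lambda)-\phi(\lambda)\big),\quad B\in\mathbb N\cup\{\infty\}.
$$

We also study $\Delta^{\rm primal}(k)$, the increase in the optimal value of DEM when the products are relaxed and the NAC are kept. All these errors are nonnegative and nonincreasing in $k$.

### 4.1 Order of convergence of the *p*-Lagrangian relaxation

**Definition 4** Let $\Delta:\mathbb N^N\to[0,\infty]$ be nonincreasing. We say that $\Delta$ *terminates* if $\Delta(k)=0$ for some $k$. We say that $\Delta$ *has order* $\psi:(0,\infty)^N\to(0,\infty)$ if the following hold.

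1. The function $\psi$ is continuous, nondecreasing and positively homogeneous. There is a finite set of linear forms with rational coefficients such that $\psi$ agrees with one of them at each point.
2. For all $\kappa\ge1$ and $\delta>0$, the inequalities
$$2^{-(1+\delta)\psi(k)}\le\Delta(k)\le2^{-(1-\delta)\psi(k)}$$
hold for all but finitely many $k$ with $\max_jk_j\le\kappa\min_jk_j$.
3. For each $\omega\in\mathbb N^N$, we have $\Delta(\ell\omega)=O(2^{-\psi(\omega)\ell})$ as $\ell\to\infty$.

The two cases exclude each other. If $\Delta^{\rm dual}$ has order $\psi$, then (1) holds with $\theta=\psi(\mathbf 1)$.

#### 4.1.1 Reformulation of DEM

We first bring the errors into a common form.

**Definition 5** A *profile* in dimension $N$ is a bounded function $W:[0,1]^N\times[0,1]^{2N}\to[0,\infty)$ such that $W(u,d)$ is nondecreasing in $d$ and $\sup_uW(u,d)\to0$ as $d\to0$. Its *error* is
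$$\Delta_W(k)=\sup_{u\in[0,1]^N}W(u,d_k(u)).$$

**Proposition 6** *Let $\Delta$ be $\Delta^{\rm primal}$, $\Delta^{\rm dual}$, or $\Delta^B$ with $B\in\mathbb N$. There is a profile $W$, in a dimension that is a multiple of $N$, such that $\Delta(k)=\Delta_W(k,\dots,k)$. If the data are algebraic, then $W$ is semialgebraic over $\mathbb A$ and a formula for it can be computed.*

*Proof* In each case we give a compact set $\Gamma$ of triples $(u,e,\xi)$ and a continuous function $F$ such that

$$
\Delta(k)=\max\{F:\ (u,e,\xi)\in\Gamma,\ e\in E(u,d_k(u))\}-v,\qquad v=\max\{F:\ (u,0,\xi)\in\Gamma\}.
$$

For $\Delta^{\rm primal}$, take $\Gamma=G\cap\{A\mathbf x=0\}$ and $F=f$.

For $\Delta^B$, take $\Gamma=G\times[-B,B]^M$, $\xi=(\mathbf x,\lambda)$ and $F=f+\lambda^\top A\mathbf x-\phi(\lambda)$. Here $v=0$.

For $\Delta^{\rm dual}$, apply Proposition 1 and Carathéodory's theorem to the set of values of $(f,A\mathbf x)$, both for the exact problem and for the relaxed one. Accordingly, let $\Gamma$ consist of $M+2$ points $(u^l,e^l,\mathbf x^l)\in G$ together with weights $\pi_l\ge0$ satisfying $\sum_l\pi_l=1$ and $\sum_l\pi_lA\mathbf x^l=0$. Let $F=\sum_l\pi_lf(u^l,e^l,\mathbf x^l)$. The condition on $e$ is imposed on each copy with the same depths $k$.

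In all cases $v$ is finite, because DEM is feasible. Put

$$
W(u,d)=\max\big(\{0\}\cup\{F(u,e,\xi)-v:\ (u,e,\xi)\in\Gamma,\ e\in E(u,d)\}\big).
$$

This function is bounded and nondecreasing in $d$, and it has the required error. Suppose that $W(u_n,d_n)\ge\varepsilon>0$ with $d_n\to0$. An accumulation point of the corresponding maximisers then has $e=0$ and $F\ge v+\varepsilon$, which is impossible. Hence $W$ is a profile. The last assertion follows from (S1). □

#### 4.1.2 Convergence of relaxations on dyadic grids

The difficulty is that the gaps do not form a semialgebraic family as the mesh size varies. We shall compare them with semialgebraic models that retain at most one grid point in each coordinate. Three preparatory results are needed.

The first is a Newton polygon argument. The finiteness of the set of exponents in a definable family is known from Miller [14], and the polyhedral nature of logarithmic limits of semialgebraic sets from Alessandrini [1]. We prove the version that we need.

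For $\omega\in\mathbb N^N$, write $t^\omega=(t^{\omega_1},\dots,t^{\omega_N})$.

**Proposition 7** *Let $V(b,\eta)$ be a bounded semialgebraic function of a parameter $b$ and of $\eta\in(0,1)^N$. There are a finite set $\mathcal L$ of rational linear forms and a finite union $\mathcal H$ of linear hyperplanes such that*
$$\operatorname{ord}V(b,t^\omega)\in\{L(\omega):L\in\mathcal L\}\cup\{\infty\}\qquad\text{for all }b\text{ and all }\omega\in\mathbb N^N\setminus\mathcal H.$$
*For every fixed $\omega\in\mathbb N^N$, these orders lie in a finite set independent of $b$. All these sets can be computed if $V$ is given by a formula over $\mathbb A$.*

*Proof* Describe the graph $\{z=V(b,\eta)\}$ by a quantifier-free formula. For fixed $b$, let $P(\eta,z)$ be the product of those polynomials in the formula that do not vanish identically at this $b$. Its degree is at most a number $D$ independent of $b$. The polynomial $P$ vanishes on the graph of $V(b,\cdot)$. Otherwise all signs would be constant near a point of this graph, which would then have nonempty interior.

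Write $P=\sum c_{\alpha,n}\eta^\alpha z^n$, and suppose that $\theta=\operatorname{ord}V(b,t^\omega)$ is finite. Since $P(t^\omega,V(b,t^\omega))=0$, the minimum of $\alpha^\top\omega+n\theta$ over the nonzero terms is attained at two different pairs $(\alpha,n)$ and $(\alpha',n')$.

Let $\mathcal H$ be the union of the hyperplanes $(\alpha-\alpha')^\top\omega=0$, over distinct multi-indices of degree at most $D$. For $\omega\notin\mathcal H$ we must have $n\ne n'$, and so
$$\theta=(\alpha-\alpha')^\top\omega/(n'-n).$$
There are finitely many such forms.

For a fixed $\omega$, apply this result in dimension one to $(b,t)\mapsto V(b,t^\omega)$. In dimension one, $\mathcal H$ contains no positive weight. □

**Proposition 8** *Let $Z\subseteq[0,1]^N$ be a connected analytic manifold that is semialgebraic over $\mathbb A$. Let $J(Z)$ be the set of indices $j$ for which the $j$th coordinate is constant on $Z$ with a dyadic value. Then $Z$ contains a point $a$ such that $a_j$ is remote for every $j\notin J(Z)$.*

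*Proof* Let $j\notin J(Z)$. If the $j$th coordinate is constant on $Z$, its value is algebraic by (S1) and is not dyadic. It is therefore remote by Theorem 2.

Otherwise this coordinate is a nonconstant analytic function on $Z$. It is a submersion outside a null subset of $Z$, so preimages of null sets are null. For given $n$ and $\delta$, the numbers in $[0,1]$ that violate the inequality in (2) have measure at most $2^{1-\delta n}$. By the Borel–Cantelli lemma, applied to each rational $\delta>0$, almost every number is remote. Hence $a_j$ is remote for almost every $a\in Z$. Intersecting over $j$ finishes the proof. □

We now define the models. For $J\subseteq\{1,\dots,N\}$, $a,u\in[0,1]^N$ and $\eta\in(0,1)^N$, define $\bar d=\bar d(u;J,a,\eta)$ by

$$
\bar d_j^-=\begin{cases}\min\{\eta_j,u_j-a_j\}&\text{if }j\in J,\ u_j\ge a_j,\\ \eta_j&\text{otherwise,}\end{cases}\qquad
\bar d_j^+=\begin{cases}\min\{\eta_j,a_j-u_j\}&\text{if }j\in J,\ u_j\le a_j,\\ \eta_j&\text{otherwise.}\end{cases}
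$$

**Proposition 9** *Let $h_j=2^{-k_j}$, and suppose that $a_j\in h_j\mathbb Z$ for all $j\in J$.*

*(i) We have $d_k(u)\le\bar d(u;J,a,(h_1,\dots,h_N))$.*

*(ii) We have $\bar d(u;J,a,\eta)\le d_k(u)$ if every index $j$ satisfies one of the conditions*

$$
\operatorname{dist}(u_j,h_j\mathbb Z)\ge\eta_j, \tag{9}
$$

$$
j\in J,\qquad|u_j-a_j|\le h_j/2,\qquad\eta_j\le h_j/2. \tag{10}
$$

*Proof* A gap is at most $h_j$, and at most the distance to any grid point on its side. This gives (i).

Under (9), we have $\bar d_j^\pm\le\eta_j\le d_j^\pm$. Under (10) with $u_j>a_j$, we have $d_j^-=u_j-a_j\ge\bar d_j^-$ and $d_j^+\ge h_j/2\ge\bar d_j^+$. The case $u_j<a_j$ is symmetric, and $\bar d_j^\pm=0$ if $u_j=a_j$. This gives (ii). □

The next result is the core of the argument.

**Proposition 10** *Let $W$ be a profile that is semialgebraic over $\mathbb A$, and let $\omega\in\mathbb N^N$. From a formula for $W$ one can compute $\psi(\omega)\in\mathbb Q_{>0}\cup\{\infty\}$ with the following properties. If $\psi(\omega)=\infty$, then $\Delta_W$ terminates. Otherwise,*

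$$
\Delta_W(\ell\omega)=O(2^{-\psi(\omega)\ell})\qquad\text{and}\qquad\lim_{\ell\to\infty}\frac{-\log_2\Delta_W(\ell\omega)}{\ell}=\psi(\omega). \tag{11}
$$

*Proof* **Step 1: the exponent.** For $r>0$, put

$$
V_J(a,r,\eta)=\sup\{W(u,\bar d(u;J,a,\eta)):\ u\in[0,1]^N,\ \|u-a\|_\infty\le r\}. \tag{12}
$$

This function is semialgebraic over $\mathbb A$ and tends to zero as $\eta\to0$. By Proposition 7, all the numbers $\operatorname{ord}V_J(a,r,t^\omega)$ lie in a computable finite subset of $\mathbb Q_{>0}\cup\{\infty\}$. Define

$$
\theta_J(a)=\max_{r>0}\ \operatorname{ord}V_J(a,r,t^\omega).
$$

For rational $\theta$, the inequality $\theta_J(a)\ge\theta$ means that there are $r,t_0>0$ and $C\ge0$ with $V_J(a,r,t^\omega)\le Ct^\theta$ for $0<t<t_0$. The equality $\theta_J(a)=\infty$ means the same with $C=0$. By (S1), the level sets of $\theta_J$ are semialgebraic over $\mathbb A$.

Use (S4) to partition $[0,1]^N$ into manifolds $Z$ on which every $\theta_J$ is constant, and set

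$$
\psi=\psi(\omega)=\min_Z\ \theta_{J(Z)}(Z). \tag{13}
$$

One can decide whether a coordinate is constant on $Z$, and whether an algebraic number is dyadic. Hence $\psi$ is computable.

In the remaining steps, $k=\ell\omega$ and $h_j=2^{-\ell\omega_j}$.

**Step 2: the upper bound.** For each piece $Z$ and each $a\in Z$, choose $r_a>0$ with $\operatorname{ord}V_{J(Z)}(a,r_a,t^\omega)\ge\psi$. Finitely many of the boxes $\{\|u-a\|_\infty<r_a\}$ cover $[0,1]^N$. For large $\ell$, each of their centres $a$ satisfies $a_j\in h_j\mathbb Z$ for all $j\in J(Z)$, where $Z$ is the piece containing $a$. Proposition 9(i) and the monotonicity of $W$ give

$$
\Delta_W(\ell\omega)\le\max_a\ V_{J(Z)}\big(a,r_a,(2^{-\ell})^\omega\big),
$$

with the maximum taken over these centres. The right-hand side is $O(2^{-\psi\ell})$ if $\psi<\infty$. It vanishes for large $\ell$ if $\psi=\infty$.

**Step 3: an arc in the model.** Let $\psi<\infty$, let $Z$ attain the minimum in (13), and put $J=J(Z)$. Choose $a\in Z$ as in Proposition 8, and fix a rational $\theta>\psi$.

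For every $r>0$ we have $\operatorname{ord}V_J(a,r,t^\omega)\le\psi$, so $V_J(a,r,t^\omega)>t^\theta$ for small $t$. Therefore $(0,a)$ lies in the closure of the semialgebraic set

$$
\{(t,u)\in(0,1)\times[0,1]^N:\ W(u,\bar d(u;J,a,t^\omega))>t^\theta\}.
$$

Apply (S2). Near the endpoint, the coordinate $t$ is strictly monotone along the arc and can serve as its parameter. We obtain a semialgebraic arc $u(t)$, defined for small $t>0$, with $u(t)\to a$ and

$$
W\big(u(t),\bar d(u(t);J,a,t^\omega)\big)>t^\theta. \tag{14}
$$

Put $\gamma_j=\operatorname{ord}(u_j(t)-a_j)\in(0,\infty]$.

**Step 4: return to the grid.** Fix $\delta>0$ and put

$$
\tau=2^{-(1+2\delta)\ell},\qquad\varepsilon_j=(2\tau)^{\omega_j}=2^{\omega_j}h_j^{1+2\delta}.
$$

For $t\in[\tau,2\tau]$ we have $t^{\omega_j}\le\varepsilon_j$. We claim that, for large $\ell$, there is $t\in[\tau,2\tau]$ for which every index $j$ satisfies (9) or (10) with $u=u(t)$ and $\eta=t^\omega$. There are three kinds of index. All implied constants are independent of $\ell$.

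*Case 1: $\gamma_j\ge\omega_j$ and $j\in J$.* Both $|u_j(t)-a_j|$ and $t^{\omega_j}$ are $O(\varepsilon_j)=o(h_j)$. Hence (10) holds on all of $[\tau,2\tau]$.

*Case 2: $\gamma_j\ge\omega_j$ and $j\notin J$.* Since $a_j$ is remote,
$$
\operatorname{dist}(u_j(t),h_j\mathbb Z)\ge h_j^{1+\delta}-O(\varepsilon_j)\ge\varepsilon_j .
$$
Hence (9) holds on all of $[\tau,2\tau]$.

*Case 3: $\gamma_j<\omega_j$.* By (S3), the function $u_j$ is monotone on $[\tau,2\tau]$, with $|u_j'|\ge c\tau^{\gamma_j-1}$ for some $c>0$. Its range on this interval has length $O(\tau^{\gamma_j})$. Thus $O(1+\tau^{\gamma_j}/h_j)$ grid points lie within $\varepsilon_j$ of this range. Each of them is within $\varepsilon_j$ of $u_j(t)$ for a set of $t$ of measure $O(\varepsilon_j\tau^{1-\gamma_j})$. The set on which (9) fails therefore has measure

$$
\tau\cdot O\big(\varepsilon_j\tau^{-\gamma_j}+\varepsilon_j/h_j\big)=\tau\cdot O\big(\tau^{\omega_j-\gamma_j}+h_j^{2\delta}\big)=o(\tau).
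$$

The exceptional sets from Case 3 cannot cover $[\tau,2\tau]$, which proves the claim. For large $\ell$ we also have $a_j\in h_j\mathbb Z$ for all $j\in J$. Proposition 9(ii) and (14) now give

$$
\Delta_W(\ell\omega)\ge W\big(u(t),d_k(u(t))\big)>\tau^\theta=2^{-(1+2\delta)\theta\ell}.
$$

Since $\theta>\psi$ and $\delta>0$ were arbitrary, this bound and Step 2 prove (11). □

**Theorem 11** *Let $W$ be a profile that is semialgebraic over $\mathbb A$. Then $\Delta_W$ either terminates or has an order. From a formula for $W$, one can decide which case holds and compute the order.*

*Proof* By Proposition 10 and monotonicity, $\Delta_W$ terminates if and only if $\psi(\mathbf 1)=\infty$. Suppose that it does not terminate. Then $\psi(\omega)$ is finite for all $\omega\in\mathbb N^N$, and condition 3 of Definition 4 holds.

By (11), $\psi$ is nondecreasing and satisfies $\psi(n\omega)=n\psi(\omega)$ for $n\in\mathbb N$. It thus extends homogeneously to $\mathbb Q_{>0}^N$. For rational $c>0$, the inequality $\omega\le c\omega'$ implies $\psi(\omega)\le c\psi(\omega')$. Hence $\log\psi$ is 1-Lipschitz for the maximum norm in the coordinates $\log\omega_j$, and $\psi$ extends continuously to $(0,\infty)^N$.

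Apply Proposition 7 to the functions (12), with $b=(a,r)$, and let $\mathcal L$ and $\mathcal H$ be the unions of the resulting sets over all $J$. By (13), the product $\prod_{L\in\mathcal L}(\psi-L)$ vanishes at the positive rational points outside $\mathcal H$. By continuity it vanishes everywhere, which gives condition 1.

The hyperplanes $\{L=L'\}$, for distinct $L,L'\in\mathcal L$, cut $(0,\infty)^N$ into finitely many open convex chambers. By connectedness, $\psi$ equals a single form on each chamber. Evaluating $\psi$ at one integer point of each chamber therefore computes it.

It remains to prove condition 2. Let $k$ run through a sequence with bounded ratios and $|k|=\max_jk_j\to\infty$. After passing to a subsequence, $k/|k|\to\omega^*\in(0,1]^N$. Take $\omega',\omega''\in\mathbb N^N$ and $q\in\mathbb N$ with $\omega'/q<\omega^*<\omega''/q$ componentwise. Eventually,

$$
\lfloor|k|/q\rfloor\,\omega'\le k\le\lceil|k|/q\rceil\,\omega''.
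$$

By (11) and monotonicity, all limit points of $-\log_2\Delta_W(k)/|k|$ lie between $\psi(\omega'/q)$ and $\psi(\omega''/q)$. Both vectors can be taken arbitrarily close to $\omega^*$. The limit is therefore $\psi(\omega^*)=\lim\psi(k)/|k|$, which is positive. Thus $-\log_2\Delta_W(k)/\psi(k)\to1$, as required. □

#### 4.1.3 Application to the convergence of the Lagrangian bounds

We can now state the main result. Parts (ii) and (iii) are elementary, and together they recover [2, Theorem 13] for arbitrary real data.

**Theorem 12** *Suppose that DEM is feasible and that its products are relaxed by RNMDT or by D-NMDT.*

*(i) Let the data be algebraic. Each of the errors $\Delta^{\rm dual}$, $\Delta^{\rm primal}$ and $\Delta^B$, $B\in\mathbb N$, either terminates or has an order in the sense of Definition 4. If $X$ is finite, the same holds for $\Delta^\infty$. An algorithm decides from the data which case holds and computes the order.*

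*(ii) For arbitrary real data, all the errors listed in (i), including $\Delta^\infty$ when $X$ is finite, tend to zero as $\min_jk_j\to\infty$.*

*(iii) For arbitrary real data and finite $X$, the set $\arg\min\phi$ is nonempty. There is a constant $H$ such that, for all $k$ and all $\varepsilon\ge0$, every $\lambda$ with $\hat\phi_{-k}(\lambda)\le\inf\hat\phi_{-k}+\varepsilon$ satisfies*

$$
\operatorname{dist}(\lambda,\arg\min\phi)\le H\big(\Delta^{\rm dual}(k)+\varepsilon\big).
$$

*Proof* Except for $\Delta^\infty$, part (i) follows from Proposition 6 and Theorem 11, since both alternatives are preserved under the substitution $k\mapsto(k,\dots,k)$. With the same exception, part (ii) follows from Proposition 6 and Definition 5.

Now let $X$ be finite. For $\mathbf x\in X^S$, define

$$
\nu(\mathbf x)=\max\{f(u,0,\mathbf x):\ (u,0,\mathbf x)\in G\}. \tag{15}
$$

Let $\nu_k(\mathbf x)$ be the corresponding maximum with $e\in E(u,d_k(u))$, and let $\mathcal X$ be the set of $\mathbf x$ for which (15) is feasible. If $\mathbf x\notin\mathcal X$, the compact set $\{(u,e):(u,e,\mathbf x)\in G\}$ has no point with $e=0$, and hence none with $e$ sufficiently small. So, once $\min_jk_j$ is large,

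$$
\phi(\lambda)=\max_{\mathbf x\in\mathcal X}\big(\nu(\mathbf x)+\lambda^\top A\mathbf x\big),\qquad\hat\phi_{-k}(\lambda)=\max_{\mathbf x\in\mathcal X}\big(\nu_k(\mathbf x)+\lambda^\top A\mathbf x\big). \tag{16}
$$

For $\mathbf x\in\mathcal X$, the polyhedral function $\phi(\lambda)-\lambda^\top A\mathbf x$ is bounded below by $\nu(\mathbf x)$. It therefore attains its minimum at some $\lambda_{\mathbf x}$. By (16), the supremum of $\hat\phi_{-k}-\phi$ is attained at one of the points $\lambda_{\mathbf x}$.

Hence $\Delta^\infty(k)=\Delta^B(k)$ for large $\min_jk_j$, where $B\in\mathbb N$ is at least $\max_{\mathbf x}\|\lambda_{\mathbf x}\|_\infty$. For algebraic data, such a $B$ can be found by (S1). This completes (i) and (ii).

The polyhedral function $\phi$ is bounded below, so it attains its minimum. Its minimisers are the solutions of the linear system
$$\nu(\mathbf x)+\lambda^\top A\mathbf x\le\min\phi,\qquad\mathbf x\in\mathcal X.$$
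Hoffman's theorem [11] bounds the distance to the solution set of a consistent linear system by a constant times the largest violation. It gives $\operatorname{dist}(\lambda,\arg\min\phi)\le H(\phi(\lambda)-\min\phi)$. For $\lambda$ as in (iii),

$$
\phi(\lambda)\le\hat\phi_{-k}(\lambda)\le\min\phi+\Delta^{\rm dual}(k)+\varepsilon,
$$

which proves (iii). □

To recover [2, Theorem 13], note that uniform convergence to a continuous function implies epi-convergence. The interiority assumption made there renders $\phi$ coercive. Then $\arg\min\phi$ is compact, and (ii) and (iii) give the assertions about approximate minimisers.

Part (i) also applies to the precisions generated by [2, Algorithm 1]. Each iteration of that algorithm raises a depth by at most one, and the smallest depth rises at least once in a fixed number of iterations. The ratios between the depths therefore stay bounded.

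### 4.2 Motivating example: part 2

We prove (4). Put $h=2^p$ and $\rho=\operatorname{dist}(a,h\mathbb Z)\le1/4$. The relaxed constraint in (3) is $y^2+e\le a^2$. If $y=a+t$ is feasible for the relaxation and $t\ge0$, then (7) gives

$$
2at\le y^2-a^2\le|e|\le\rho+t.
$$

Since $a\ge2/3$, we obtain $t\le3\rho$.

Conversely, take $t=\rho/12$. Then $\min\{y,1-y\}\ge1/5$ and $\operatorname{dist}(y,h\mathbb Z)\ge11\rho/12$. Since $y^2-a^2\le2t\le11\rho/60$, the error $e=a^2-y^2$ is allowed by (8). This proves (4).

The example shows that a Diophantine input is unavoidable. If $a$ is not dyadic, its binary digits change infinitely often, so $\rho\ge h/4$ for infinitely many $p$. The exponent in (1), if it exists, must then be $\theta=1$. By (4), the lower bound in (1) is then equivalent to $a$ being remote. Thus Theorem 12(i), applied to (3), implies Theorem 2 on $[2/3,3/4]$, and dyadic translations give the general case.

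The example also explains the $\delta$ in (1). For $a=1/\sqrt2$, a lower bound $c\,2^p$ with $c>0$ would mean that the runs of equal binary digits of $\sqrt2$ have bounded length. This would contradict the conjectured normality of irrational algebraic numbers (see [12]).

## 5 The possible orders of convergence

This section concerns the RNMDT with a common precision $p=-\ell$. We write $h=2^{-\ell}$.

We first identify the order for regular instances. Let $X$ be finite. By (16) and linear programming duality, there is a probability vector $\pi$ on $\mathcal X$ with
$$\sum_{\mathbf x}\pi_{\mathbf x}A\mathbf x=0,\qquad\sum_{\mathbf x}\pi_{\mathbf x}\nu(\mathbf x)=\min\phi.$$
Call $\mathbf x$ *supporting* if $\pi_{\mathbf x}>0$ for some such $\pi$.

**Proposition 13** *Let $X$ be finite and the data algebraic. Suppose that, for every $\mathbf x\in\mathcal X$, the gradients of the active constraints, bounds included, are linearly independent at every optimal solution of (15). Then $\Delta^{\rm dual}(\ell\mathbf 1)=O(2^{-\ell})$.*

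*Suppose also that, for some supporting $\mathbf x$, there are an isolated optimal solution $u^*$ of (15) and a pair $(i,j)\in QT$ such that*

- *$0<u_i^*<1$ and $u_j^*$ is not dyadic, and*
- *$y_iy_j$ has a nonzero coefficient in the Lagrangian of (15), formed with the KKT multipliers at $u^*$.*

*Then (1) holds with $\theta=1$.*

*Proof* Let $k=\ell\mathbf 1$. Maximisers for $\nu_k(\mathbf x)$ violate the exact constraints by $O(h)$, and they accumulate only at optimal solutions of (15). Near such a solution, Robinson's theorem [16] bounds the distance to the feasible set by a constant times the violation. The optimal set is compact, so $\nu_k(\mathbf x)-\nu(\mathbf x)=O(h)$. The first claim follows from (16).

For the second claim, set $e_{ij}=t$ and let all other errors vanish. The implicit function theorem gives a smooth curve $u(t)$ with $u(0)=u^*$ along which the active constraints remain active. The other constraints remain satisfied for small $t$. By the KKT conditions, the derivative of $f$ along this curve at $t=0$ is $D_iD_j$ times the stated coefficient. For a suitable sign of $t$, the objective therefore increases by at least $c|t|$, with $c>0$.

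The number $u_j^*$ is algebraic by (S1), and hence remote. For $|t|=h^{1+2\delta}$ and large $\ell$, the right-hand side of (8) at $u(t)$ is at least a positive constant times $h^{1+\delta}$. The error $t$ is thus allowed. Since $\inf\hat\phi_{-k}\ge\sum_{\mathbf x'}\pi_{\mathbf x'}\nu_k(\mathbf x')$ and $\nu_k\ge\nu$, we obtain $\Delta^{\rm dual}(k)\ge c\,\pi_{\mathbf x}h^{1+2\delta}$. As $\delta>0$ is arbitrary, the claim follows. □

The next two examples have one scenario and a trivial first stage, so all the errors coincide. We denote their common value by $\Delta$. All variables lie in $[0,1]$, and an equation stands for two inequalities.

**Proposition 14** *For all $\alpha,\beta\in\mathbb N$, there is an instance with rational data for which*
$$(h/9)^{\alpha/\beta}\le\Delta(\ell\mathbf 1)\le3^\alpha h^{\alpha/\beta}\qquad\text{for all }\ell.$$
*Hence the exponents that occur in (1) for algebraic data are exactly the positive rational numbers.*

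*Proof* Let $n=\max\{\alpha,\beta\}$. Order the variables as $z_1,\dots,z_n,y,z$, and consider

$$
\max.\ \{z_\alpha:\ y=\tfrac13,\quad z_1=z,\quad z_{l+1}=z_lz\ \ (1\le l<n),\quad z_\beta\le y^2-\tfrac19\}.
$$

Its optimal value is zero. In each product $z_lz$, the discretised factor is $z$. By (7), every relaxed solution satisfies $z_\beta\le h$ and
$$z_l(z-h)\le z_{l+1}\le z_l(z+h).$$
If $z\ge h$, then $(z-h)^\beta\le z_\beta\le h$. In all cases $z\le h+h^{1/\beta}$, and so $z_\alpha\le(z+h)^\alpha\le3^\alpha h^{\alpha/\beta}$.

Conversely, $\operatorname{dist}(1/3,h\mathbb Z)=h/3$, so (8) allows the error $h/9$ in $y^2$. Taking $z=(h/9)^{1/\beta}$ and $z_l=z^l$ gives the lower bound. □

For algebraic data, Theorem 12 excludes superexponential convergence in $\ell$ without termination. For arbitrary real data it can occur.

**Proposition 15** *For every sequence of positive numbers $\varepsilon_\ell$, there is an instance with real data and three variables such that $0<\Delta(\ell\mathbf 1)\le\varepsilon_\ell$ for all $\ell\ge2$.*

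*Proof* Choose integers $3\le n_1<n_2<\cdots$ with $2^{1-n_{i+1}}\le\min_{\ell\le n_i}\varepsilon_\ell$, and put

$$
a_1=\tfrac14+\sum_{i\text{ odd}}2^{-n_i},\qquad a_2=\tfrac14+\sum_{i\text{ even}}2^{-n_i}.
$$

Both numbers lie in $[1/4,1/2]$. Neither is dyadic, because each expansion has infinitely many zeros and infinitely many ones. Consider

$$
\max.\ \{z:\ y_j=a_j,\quad z\le y_j^2-a_j^2\quad(j=1,2)\}.
$$

Its optimal value is zero. Put $\rho=\min_j\operatorname{dist}(a_j,h\mathbb Z)>0$. By (7) and (8), we have $\rho/4\le\Delta(\ell\mathbf 1)\le\rho$.

Let $i$ be the least index with $n_i>\ell$. The number $a_j$ that omits the term $2^{-n_i}$ lies within $2^{1-n_{i+1}}$ of $h\mathbb Z$. Hence $\rho\le\varepsilon_\ell$. □

## 6 Conclusions

For a feasible instance with algebraic data, the *p*-Lagrangian bound either equals the Lagrangian bound at a finite precision or approaches it with an exact, computable rational exponent $\theta$. In the second case, a common depth of $(1/\theta+o(1))\log_2(1/\varepsilon)$ digits is necessary and sufficient for accuracy $\varepsilon$. For variable-wise precisions with bounded ratios, the piecewise linear function $\psi$ shows which additional digits improve the bound to leading order.

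These results concern the discretisation error, and they leave the Lagrangian duality gap unchanged. The computation of $\psi$ uses quantifier elimination and is not intended for large instances. The precision from which the lower bound in (1) holds is not made effective, because Ridout's theorem is not effective. Two questions remain open here: whether the restriction to bounded ratios can be removed, and whether $\psi$ can be estimated cheaply enough to guide the refinement in practice.
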